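\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sF}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\h}{\widehat}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\intercal}

\begin{document}

\title{\bf\Large A Short Proof of a Corrected Global Maximum Principle\\ for Conditional Mean-field FBSDEs with Regime Switching}
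\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Hao, Wen and Xiong stated a global maximum principle for scalar conditional mean-field forward-backward stochastic differential equations (FBSDEs) with regime switching. They assume twice differentiable coefficients, with three derivatives of the forward coefficients adapted to the Markov chain along the optimal trajectory. We give a short proof under their assumptions and with their adjoint processes, without any variational equation. The exact increment of the state, its square and their conditional means solve one linear system up to small errors. The adjoint equations together form the dual of this system, and a single application of the product rule gives an approximate solution of the perturbed backward equation. The statement needs a correction: a linear-quadratic example shows that the printed pointwise inequality is false. We prove that inequality after a weighted conditional averaging, and we prove its valid pointwise form, in which the conditional expectations act on the adjoint processes.

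\medskip
\noindent{\bf Key words:} Maximum principle, recursive utility, conditional mean field, regime switching, spike variation.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 60H30.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\sF,\PP)$ carrying a real Brownian motion $W$ and an independent continuous-time Markov chain $\alpha$ with values in a finite set $\mathcal I$. We write $\mathbb F=(\sF_t)$ and $\mathbb F^\alpha=(\sF^\alpha_t)$ for the augmented filtrations of $(W,\alpha)$ and of $\alpha$, and put
\[
\h\varphi(t)=\E[\varphi(t)\,|\,\sF^\alpha_{t-}].
\]
A control $v$ drives the system
\begin{equation}\label{sde}
\left\{\begin{aligned}
dX^v(t)&=b(t,X^v(t),\h X^v(t),v(t),\alpha(t-))dt+\sigma(t,X^v(t),\h X^v(t),v(t),\alpha(t-))dW(t),\\
X^v(0)&=x,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{bsde}
\left\{\begin{aligned}
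-dY^v(t)&=f(t,X^v(t),\h X^v(t),Y^v(t),Z^v(t),v(t),\alpha(t-))dt-Z^v(t)dW(t)-dN(t),\\
Y^v(T)&=\Phi(X^v(T),\h X^v(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
The cost to be minimized is $J(v)=\E[Y^v(0)]$, which equals $Y^v(0)$ when $\alpha(0)$ is deterministic. In every backward equation (BSDE) below, $N$ is a martingale with $N(0)=0$ and $[N,W]=0$. It is part of the solution and changes from one equation to the next. This formulation contains that of \cite{HWX}, where $N$ is omitted; see Section \ref{sec:remarks}. Equation \eqref{sde} describes the limit of a large population of particles that share one switching environment \cite{NYH}.

We recall some history. For a nonconvex control domain and a controlled diffusion coefficient, the maximum principle is due to Peng \cite{Peng}, who used two variational equations and a second-order adjoint process. Hu \cite{Hu} obtained it for recursive utilities. The quadratic ansatz for $Y$, the shift of the variable $z$ in the Hamiltonian, the auxiliary BSDE \eqref{aux} and its evaluation by the weight $\Gamma$ are all taken from his paper. Mean-field problems with non-recursive costs were treated by Buckdahn, Djehiche and Li \cite{BDL}, by Nguyen, Yin and Nguyen \cite{NYN} under regime switching, and by Spille and Stannat \cite{SS} under common noise. Hao, Wen and Xiong \cite{HWX} extended Hu's method to \eqref{sde}--\eqref{bsde}. We owe to them the additional adjoint processes $p^1,P^1$ and the corresponding terms in the ansatz.

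Two other ideas that we use are also known. The first is to work with exact increments. Yong and Zhou \cite[Chapter 5]{YZ} do so for perturbations of the initial data, as do Nie, Shi and Wu \cite{NSW} in the recursive case. Direct formulas for the difference of two non-recursive costs appear in Mou and Yong \cite{MY} and, by a random-field method that needs many more derivatives, in Ma, Meng and Tang \cite{MMT}. The second idea is to regard a square as a new linear state, as in Carleman linearization. Stannat and Wessels \cite{SW} apply it to the first variation.

Our aim is a short proof of the main theorem of \cite{HWX}, which is Theorem 2.5 in the arXiv version of December 2022. The proof there uses four variational equations and three successive levels of remainder estimates for each of $X$, $\h X$ and $(Y,Z)$. Even without a mean field, the proof in \cite{Hu} needs Peng's two variational equations and preliminary estimates for the perturbed BSDE. Three changes remove this work.
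\begin{enumerate}
\item[(i)] We keep the exact increment $\xi$ of the state. The vector $(\xi,\h\xi,\frac12\xi^2,\frac12\h{\xi^2})$ solves a linear equation up to small errors, and the four adjoint equations are the rows of its dual. The duality computation becomes one product rule.
\item[(ii)] We expand $f$ along an explicit candidate for the perturbed solution. The true perturbed solution enters only once, at the end, through the Lipschitz stability of BSDEs. No preliminary estimate for it is needed.
\item[(iii)] We change the control only where the data are bounded. Then $\xi$ has moments of all orders, and one Taylor inequality serves for $b$, $\sigma$, $f$ and $\Phi$.
\end{enumerate}

We do not prove the pointwise inequality exactly as printed in \cite{HWX}, because it is false. Theorem \ref{main} proves it after multiplication by $\Gamma$ and conditioning on the chain, and also gives the correct pointwise inequality. No assumption is added. Remark \ref{rem:compare} explains the discrepancy.

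Section \ref{sec:main} contains the assumptions, the adjoint equations and the theorem. The proof occupies Sections \ref{sec:forward} and \ref{sec:backward}. The counterexample is in Section \ref{sec:lq}, and Section \ref{sec:remarks} has two closing remarks. The Appendix recalls the basic Lipschitz estimates.

\section{Main result}\label{sec:main}

The control domain $V$ is an arbitrary nonempty subset of $\R$.

\begin{definition}
The set $\cV$ of admissible controls consists of the $V$-valued $\mathbb F$-progressive processes $v$ with $\sup_{t\le T}\E|v(t)|^8<\infty$.
\end{definition}

For a process $\varphi$, for $k=1,2$ and $1<\beta<\infty$, set
\[
\|\varphi\|_{k,\beta}=\Big\|\Big(\int_0^T|\varphi(t)|^kdt\Big)^{1/k}\Big\|_{L^\beta},\qquad
\|\varphi\|_{\infty,\beta}=\Big\|\sup_{t\le T}|\varphi(t)|\Big\|_{L^\beta}.
\]
The chain is independent of $W$ and has no fixed jump time. Hence $\h\varphi(t)=\E[\varphi(t)|\sF^\alpha_T]$ for adapted $\varphi$, and $W$ is a Brownian motion in the filtration $(\sF_t\vee\sF^\alpha_T)$. By Jensen's inequality and Fubini's theorem,
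\begin{gather}
\|\h\varphi\|_{k,\beta}\le\|\varphi\|_{k,\beta}\qquad(k=1,2,\infty,\ \ \beta\ge2),\label{F1}\\
d\varphi=a\,dt+c\,dW,\quad\|a\|_{1,2}+\|c\|_{2,2}<\infty\quad\Longrightarrow\quad d\h\varphi=\h a\,dt.\label{F2}
\end{gather}
We use progressive versions of $\h\varphi$, and the continuous version in \eqref{F2}.

The real functions $b,\sigma$ of $(t,x,x',v,i)$, $f$ of $(t,x,x',y,z,v,i)$ and $\Phi$ of $(x,x',i)$ are Borel measurable, and $L$ is a constant.

\begin{assumption}
The functions $b,\sigma$ are $C^2$ in $(x,x')$, with first and second derivatives bounded by $L$, and $|b|+|\sigma|\le L(1+|x|+|x'|+|v|)$.
\end{assumption}

\begin{assumption}
The function $f$ is $C^2$ in $(x,x',y,z)$ and $\Phi$ is $C^2$ in $(x,x')$. Their second derivatives and $f_y,f_z$ are bounded by $L$. Moreover,
\[
|f_x|+|f_{x'}|\le L(1+|x|+|x'|+|v|),\qquad |f(t,0,0,0,0,v,i)|\le L(1+|v|^2).
\]
\end{assumption}

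By Lemma \ref{basic}, for $v\in\cV$ the system \eqref{sde}--\eqref{bsde} has a unique solution with $\|X^v\|_{\infty,8}$, $\|Y^v\|_{\infty,4}$ and $\|Z^v\|_{2,4}$ finite. Let $\bar v$ minimize $J$ over $\cV$, with trajectory $(\bar X,\bar Y,\bar Z)$. From now on, derivatives written without arguments are evaluated along $(\bar X,\h{\bar X},\bar Y,\bar Z,\bar v,\alpha)$, and $\bar b,\bar\sigma,\bar f$ are the coefficients themselves along these processes. The gradient $Df$ and the Hessian $D^2f$ are taken in $(x,x',y,z)$.

\begin{assumption}
The processes $b_x$, $\sigma_x$ and $b_{xx}$ are adapted to $\mathbb F^\alpha$.
\end{assumption}

After enlarging $L$, these conditions follow from Assumptions 1--3 of \cite{HWX}. We have dropped the continuity requirements in $v$.

The first-order adjoint equations, with $p^0(T)=\Phi_x$ and $p^1(T)=\Phi_{x'}$, are
\begin{equation}\label{adj1}
\begin{aligned}
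-dp^0&=\big[(b_x+f_y+f_z\sigma_x)p^0+(\sigma_x+f_z)q^0+f_x\big]dt-q^0dW-dN,\\
-dp^1&=\big[(b_x+\h{b_{x'}}+f_y)p^1+f_zq^1+(b_{x'}+f_z\sigma_{x'})p^0+\sigma_{x'}q^0+f_{x'}\big]dt-q^1dW-dN.
\end{aligned}
\end{equation}
Put $\ell=(1,\,0,\,p^0,\,\sigma_xp^0+q^0)^\tp$. The second-order adjoint equations, with $P^0(T)=\Phi_{xx}$ and $P^1(T)=0$, are
\begin{equation}\label{adj2}
\begin{aligned}
-dP^0&=\big[(2b_x+\sigma_x^2+f_y+2f_z\sigma_x)P^0+(2\sigma_x+f_z)Q^0\\
&\qquad+(b_{xx}+f_z\sigma_{xx})p^0+\sigma_{xx}q^0+\ell^\tp D^2f\,\ell\big]dt-Q^0dW-dN,\\
-dP^1&=\big[(2b_x+\sigma_x^2+f_y)P^1+f_zQ^1+b_{xx}p^1\big]dt-Q^1dW-dN.
\end{aligned}
\end{equation}
Apart from $N$, these are equations (2.3) and (2.5) of \cite{HWX}. Lemma \ref{basic} solves them one after another, with $\beta=8$ for \eqref{adj1}. Then $\||\ell|^2\|_{1,4}<\infty$, so it applies with $\beta=4$ to \eqref{adj2}.

For $v\in V$ define
\begin{align*}
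\delta\phi(t,v)&=\phi(t,\bar X(t),\h{\bar X}(t),v,\alpha(t-))-\bar\phi(t),\qquad\phi=b,\sigma,\\
\delta f(t,v)&=f\big(t,\bar X(t),\h{\bar X}(t),\bar Y(t),\bar Z(t)+p^0(t)\delta\sigma(t,v),v,\alpha(t-)\big)-\bar f(t).
\end{align*}
Let $\Gamma$ solve
\[
d\Gamma=f_y\Gamma\,dt+f_z\Gamma\,dW,\qquad\Gamma(0)=1.
\]
It is strictly positive, and $\|\Gamma\|_{\infty,\beta}<\infty$ for all $\beta$. Our Hamiltonian, normalized so that $\cH(t,\bar v(t))=0$, is
\begin{equation}\label{H}
\cH(t,v)=\delta f+q^0\delta\sigma+\Big(p^0+\frac{\h{\Gamma p^1}}{\Gamma}\Big)\delta b+\frac12\Big(P^0+\frac{\h{\Gamma P^1}}{\Gamma}\Big)(\delta\sigma)^2.
\end{equation}
For a control $v\in\cV$, with the increments evaluated at $(t,v(t))$, we also set
\begin{equation}\label{D}
\cD^v(t)=\delta f+q^0\delta\sigma+p^0\delta b+p^1\h{\delta b}+\frac12P^0(\delta\sigma)^2+\frac12P^1\h{(\delta\sigma)^2}.
\end{equation}
For constant $v$, this is the left side minus the right side of the inequality in \cite[Theorem 2.5]{HWX}.

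With respect to $dt\otimes d\PP$, the increments $\delta b,\delta\sigma$ lie in $L^8$, the processes $p^j,P^j$ in $L^4$, and $\delta f,q^0$ in $L^2$. So every term of $\Gamma\cD^v$ and $\Gamma\cH(\cdot,v(\cdot))$ is integrable. Since $\varphi\h\psi$ and $\h\varphi\psi$ both have conditional mean $\h\varphi\h\psi$, we have, for a.e.\ $t$,
\begin{equation}\label{swap}
\E[\Gamma(t)\cD^v(t)\,|\,\sF^\alpha_{t-}]=\E[\Gamma(t)\cH(t,v(t))\,|\,\sF^\alpha_{t-}].
\end{equation}

\begin{theorem}\label{main}
Let $\bar v\in\cV$ be optimal and let Assumptions 1--3 hold. Then for every $v\in\cV$, and in particular for every constant $v\in V$,
\begin{equation}\label{mp}
\cH(t,v(t))\ge\cH(t,\bar v(t))=0,\qquad\text{a.e., a.s.,}
\end{equation}
and
\begin{equation}\label{mpav}
\E[\Gamma(t)\cD^v(t)\,|\,\sF^\alpha_{t-}]\ge0,\qquad\text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $b,\sigma,f$ are continuous in $v$, or that $V$ is a Borel set. Then $\cH(t,\bar v(t))=\min_{v\in V}\cH(t,v)$ outside a single $dt\otimes d\PP$-null set.
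\end{corollary}

\begin{remark}\label{rem:compare}
The assertion in \cite{HWX} is $\cD^v(t)\ge0$ a.e., a.s., whereas the cost expansion there leads to $\E[\Gamma(t)\cD^v(t)]\ge0$. To remove the expectation, one changes the control only on an event $G\in\sF_t$. But $\h{\one_G\delta b}$ differs in general from $\one_G\h{\delta b}$. The conditional expectations must first be moved onto the adjoint processes by \eqref{swap}, and this produces \eqref{H}.

When $\cD^v(t)=\cH(t,v(t))$, inequality \eqref{mp} is the printed one. This happens if no coefficient depends on $x'$, since then $p^1=P^1=0$. It also happens if $b$ is affine in $x$ and free of $v$, since then $\delta b=P^1=0$.
\end{remark}

\section{Forward expansion}\label{sec:forward}

Fix $v\in\cV$, $n\ge1$, $\tau\in[0,T)$ and a progressive set
\[
G\subset G_n:=\big\{(t,\omega):|\bar X|+|\h{\bar X}|+|\bar Y|+|\bar Z|+|\bar v|+|v|+|p^0|+|q^0|\le n\big\}.
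\]
For $0<\e<\min(1,T-\tau)$ put $E_\e=[\tau,\tau+\e]$ and $S_\e=G\cap(E_\e\times\Omega)$. Let $v^\e\in\cV$ equal $v$ on $S_\e$ and $\bar v$ elsewhere. Denote its trajectory by $(X^\e,Y^\e,Z^\e)$, and set
\[
\xi=X^\e-\bar X.
\]
In this section and the next, $\delta b,\delta\sigma,\delta f$ are evaluated at $(t,v^\e(t))$. They vanish off $S_\e$, and they are bounded uniformly in $\e$ because $G\subset G_n$.

We use three generic symbols, which may change from line to line.
\begin{itemize}
\item $C$ is a constant independent of $\e$.
\item $K\ge0$ is a random variable, not depending on $t$, that is bounded in every $L^\beta$ uniformly in $\e$.
\item $\rho$ is a process (at time $T$, a random variable) with $0\le\rho\le C$ that tends to $0$ in measure as $\e\to0$.
\end{itemize}
We call a process $r$, depending on $\e$, \emph{small} if
\[
\|r\one_{E_\e}\|_{2,\beta}=O(\e)\quad\text{and}\quad\|r\one_{E_\e^c}\|_{2,\beta}=o(\e)\qquad\text{for all }\beta\ge2.
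\]
Since $E_\e$ is deterministic, \eqref{F1} shows that $\h r$ is small whenever $r$ is. By H\"older's inequality and dominated convergence, $r$ is small if
\begin{equation}\label{crit}
|r|\le K\big(\e\rho+\e^{3/2}+\sqrt\e\,\one_{E_\e}\big).
\end{equation}

All our expansions come from one inequality. If $\psi$ is $C^2$ with bounded Hessian, then
\begin{equation}\label{taylor}
\Big|\psi(\theta+u+w)-\psi(\theta)-D\psi(\theta)\cdot(u+w)-\frac12u^\tp D^2\psi(\theta)u\Big|\le\rho|u|^2+C|w|(|u|+|w|),
\end{equation}
with $\rho=\int_0^1|D^2\psi(\theta+su)-D^2\psi(\theta)|ds$. For $w=0$ this is Taylor's formula. The remaining part, $\psi(\theta+u+w)-\psi(\theta+u)-D\psi(\theta)\cdot w$, is bounded by the last term because $D\psi$ is Lipschitz. In each application $\psi$ and $\theta$ do not depend on $\e$, and $u$ is $\xi$ times a vector that does not depend on $\e$. We shall see that $\sup_t|\xi|\to0$ in probability, so this $\rho$ agrees with our convention.

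Define
\[
\Xi=\Big(\xi,\ \h\xi,\ \tfrac12\xi^2,\ \tfrac12\h{\xi^2}\Big)^\tp,\qquad
a=\Big(\delta b,\ \h{\delta b},\ \tfrac12(\delta\sigma)^2,\ \tfrac12\h{(\delta\sigma)^2}\Big)^\tp,\qquad
c=(\delta\sigma,0,0,0)^\tp,
\]
\[
A=\begin{pmatrix}
b_x&b_{x'}&b_{xx}&0\\
0&b_x+\h{b_{x'}}&0&b_{xx}\\
0&0&2b_x+\sigma_x^2&0\\
0&0&0&2b_x+\sigma_x^2
\end{pmatrix},\qquad
B=\begin{pmatrix}
\sigma_x&\sigma_{x'}&\sigma_{xx}&0\\
0&0&0&0\\
0&0&2\sigma_x&0\\
0&0&0&0
\end{pmatrix}.
\]

\begin{lemma}\label{forward}
Under Assumptions 1--3, we have $|\xi|\le K\sqrt\e$ and $|\Xi_j|\le K\e$ for $j=2,3,4$. Moreover,
\begin{equation}\label{lift}
d\Xi=(A\Xi+a+r_1)dt+(B\Xi+c+r_2)dW,\qquad\Xi(0)=0,
\end{equation}
where the $\R^4$-valued processes $r_1,r_2$ are small.
\end{lemma}

\begin{proof}
We have $d\xi=\Delta b\,dt+\Delta\sigma\,dW$, where
\[
\Delta\phi=\phi(t,\bar X+\xi,\h{\bar X}+\h\xi,v^\e,\alpha(t-))-\bar\phi,\qquad\phi=b,\sigma.
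\]
As a function of $(\xi,\h\xi)$, this is Lipschitz and takes the value $\delta\phi$ at the origin. Since $|\delta\phi|\le C\one_{E_\e}$, Lemma \ref{basic}(a) and \eqref{F1} give $|\xi|+|\h\xi|\le K\sqrt\e$ and $|\Xi_3|+|\Xi_4|\le K\e$.

\emph{Rows 1 and 2.} Define $e_\phi$ by
\begin{equation}\label{exp}
\Delta\phi=\phi_x\xi+\phi_{x'}\h\xi+\tfrac12\phi_{xx}\xi^2+\delta\phi+e_\phi.
\end{equation}
Off $S_\e$, apply \eqref{taylor} with $u=(\xi,0)$ and $w=(0,\h\xi)$. On $S_\e$, use $|\Delta\phi-\delta\phi|\le L(|\xi|+|\h\xi|)$. Together these give
\begin{equation}\label{err}
|e_\phi|\le K\big(\e\rho+\sqrt\e\,|\h\xi|+\sqrt\e\,\one_{E_\e}\big)\le K\big(\e+\sqrt\e\,\one_{E_\e}\big).
\end{equation}
By \eqref{F2} and Assumption 3,
\[
d\h\xi=\big[(b_x+\h{b_{x'}})\h\xi+b_{xx}\Xi_4+\h{\delta b}+\h{e_b}\big]dt.
\]
The last three terms are $O(\e)$ in every norm $\|\cdot\|_{1,\beta}$, so Gronwall's inequality yields $|\h\xi|\le K\e$. The first bound in \eqref{err} now has the form \eqref{crit}. Hence $e_b$, $e_\sigma$ and $\h{e_b}$ are small, which proves rows 1 and 2 of \eqref{lift}.

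\emph{Rows 3 and 4.} It\^o's formula gives
\[
d\Xi_3=\big[\xi\Delta b+\tfrac12(\Delta\sigma)^2\big]dt+\xi\Delta\sigma\,dW.
\]
By \eqref{exp}, \eqref{err} and the bound on $\h\xi$, we have $|\Delta\phi-\phi_x\xi-\delta\phi|\le K(\e+\sqrt\e\,\one_{E_\e})$. Therefore
\[
|\xi\Delta\phi-\phi_x\xi^2|+\big|(\Delta\sigma)^2-\sigma_x^2\xi^2-(\delta\sigma)^2\big|\le K\big(\e^{3/2}+\sqrt\e\,\one_{E_\e}\big).
\]
This proves row 3. Row 4 follows from it by \eqref{F2}, because $2b_x+\sigma_x^2$ is $\mathbb F^\alpha$-adapted.
\end{proof}

\section{Backward expansion}\label{sec:backward}

Set
\begin{gather*}
\Pi=(p^0,p^1,P^0,P^1)^\tp,\qquad\Theta=(q^0,q^1,Q^0,Q^1)^\tp,\\
\Sigma=\Theta+B^\tp\Pi,\qquad g=(f_x,\,f_{x'},\,\ell^\tp D^2f\,\ell,\,0)^\tp.
\end{gather*}
Then $\ell=(1,0,\Pi_1,\Sigma_1)^\tp$, and $\|\Pi\|_{\infty,4}$, $\|\Theta\|_{2,4}$, $\|\Sigma\|_{2,4}$ are finite. The four equations \eqref{adj1}--\eqref{adj2} are the rows of
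\begin{equation}\label{dual}
\left\{\begin{aligned}
-d\Pi&=\big(A^\tp\Pi+B^\tp\Theta+f_y\Pi+f_z\Sigma+g\big)dt-\Theta\,dW-dN,\\
\Pi(T)&=(\Phi_x,\Phi_{x'},\Phi_{xx},0)^\tp,
\end{aligned}\right.
\end{equation}
and \eqref{D} reads $\cD^{v^\e}=\delta f+q^0\delta\sigma+\Pi\cdot a$. As in \cite{Hu,HWX}, let $(\tilde Y,\tilde Z)$ solve
\begin{equation}\label{aux}
-d\tilde Y=\big(f_y\tilde Y+f_z\tilde Z+\cD^{v^\e}\big)dt-\tilde Z\,dW-dN,\qquad\tilde Y(T)=0.
\end{equation}
Since $|\cD^{v^\e}|\le C(1+|\Pi|)\one_{E_\e}$, Lemma \ref{basic}(b) gives
\begin{equation}\label{auxest}
\|\tilde Y\|_{\infty,4}+\|\tilde Z\|_{2,4}=O(\e).
\end{equation}
Our candidate for $(Y^\e,Z^\e)$ is
\[
Y^*=\bar Y+\eta,\quad Z^*=\bar Z+p^0\delta\sigma+\zeta,\qquad\text{where}\quad
\eta=\Pi\cdot\Xi+\tilde Y,\quad\zeta=\Sigma\cdot\Xi+\Pi\cdot r_2+\tilde Z.
\]

\begin{proposition}\label{backward}
Under Assumptions 1--3, $\ \|Y^\e-Y^*\|_{\infty,3/2}+\|Z^\e-Z^*\|_{2,3/2}=o(\e)$.
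\end{proposition}

\begin{proof}
\emph{Step 1: the equation of the candidate.} Apply the product rule to \eqref{lift} and \eqref{dual}. The process $\Xi$ is continuous and $[N,\Xi]=0$. The terms $\Pi\cdot A\Xi$ and $\Theta\cdot B\Xi$ cancel, leaving
\begin{align*}
d(\Pi\cdot\Xi)={}&\big[\Pi\cdot(a+r_1)+q^0\delta\sigma+\Theta\cdot r_2-(f_y\Pi+f_z\Sigma+g)\cdot\Xi\big]dt\\
&+\big[\Sigma\cdot\Xi+p^0\delta\sigma+\Pi\cdot r_2\big]dW+\Xi\cdot dN.
\end{align*}
The last term has zero bracket with $W$ and, by the Burkholder--Davis--Gundy inequality, defines an $L^3$ martingale. Adding the equations of $\bar Y$ and $\tilde Y$, we obtain
\begin{equation}\label{cand}
-dY^*=(f^*-I_1)dt-Z^*dW-dN,
\end{equation}
where
\[
f^*=\bar f+\delta f+g\cdot\Xi+f_y\eta+f_z\zeta,\qquad I_1=\Pi\cdot r_1+(\Theta+f_z\Pi)\cdot r_2.
\]
Put
\[
I_2=f(t,X^\e,\h X^\e,Y^*,Z^*,v^\e,\alpha(t-))-f^*,\qquad I_3=Y^\e(T)-Y^*(T).
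\]
By \eqref{cand}, the pair $(Y^\e-Y^*,Z^\e-Z^*)$ solves a BSDE with terminal value $I_3$, whose generator is $L$-Lipschitz and equals $I_1+I_2$ at the origin. By Lemma \ref{basic}(b), it suffices to show that
\[
\|I_1\|_{1,3/2}+\|I_2\|_{1,3/2}+\|I_3\|_{L^{3/2}}=o(\e).
\]

\emph{Step 2: the term $I_1$.} Let $r$ be small, and let $\varphi$ be independent of $\e$ with $\|\varphi\|_{2,4}<\infty$. Then
\[
\|\varphi\cdot r\|_{1,2}\le\|\varphi\one_{E_\e}\|_{2,4}\|r\one_{E_\e}\|_{2,4}+\|\varphi\|_{2,4}\|r\one_{E_\e^c}\|_{2,4}=o(1)O(\e)+o(\e).
\]
Both terms of $I_1$ have this form.

\emph{Step 3: the term $I_2$.} Write $(\xi,\h\xi,\eta,\zeta)^\tp=u+w$, where $u=\xi\ell$ and
\[
w=\Big(0,\ \ \h\xi,\ \ \sum_{j=2}^4\Pi_j\Xi_j+\tilde Y,\ \ \sum_{j=2}^4\Sigma_j\Xi_j+\Pi\cdot r_2+\tilde Z\Big)^\tp.
\]
Lemma \ref{forward}, \eqref{auxest} and H\"older's inequality with $\frac13=\frac14+\frac1{12}$ give
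\[
\|u\|_{2,3}=O(\sqrt\e),\qquad\|w\|_{2,3}=O(\e).
\]
By the definition of $g$,
\[
f^*=\bar f+\delta f+Df\cdot(u+w)+\tfrac12u^\tp D^2f\,u.
\]

Off $S_\e$ we have $v^\e=\bar v$ and $\delta\sigma=\delta f=0$. There $|I_2|$ is exactly the left side of \eqref{taylor} for $f$ at $\theta=(\bar X,\h{\bar X},\bar Y,\bar Z)$. Hence
\[
\|I_2\one_{S_\e^c}\|_{1,3/2}\le\e\|K\|_{L^6}\big\|\rho|\ell|^2\big\|_{1,2}+C\|w\|_{2,3}\big(\|u\|_{2,3}+\|w\|_{2,3}\big)=o(\e),
\]
where $\|\rho|\ell|^2\|_{1,2}\to0$ by dominated convergence.

On $S_\e$, the sum $\bar f+\delta f$ is the value of $f(t,\cdot,v^\e,\alpha(t-))$ at $(\bar X,\h{\bar X},\bar Y,\bar Z+p^0\delta\sigma)$. This point differs from $(X^\e,\h X^\e,Y^*,Z^*)$ by $u+w$. Since $S_\e\subset G_n$, the gradient on the segment between the two points is at most $C(1+|\xi|+|\h\xi|)\le K$. For the same reason $|Df|+|\ell|\le C$, so $|u|\le K\sqrt\e$. Thus $|I_2|\le K(\sqrt\e+|w|)$ on $S_\e$, and the Cauchy--Schwarz inequality gives
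\[
\|I_2\one_{S_\e}\|_{1,3/2}\le\sqrt\e\,\|K\|_{L^3}\big(\e+\|w\|_{2,3}\big)=O(\e^{3/2}).
\]

\emph{Step 4: the term $I_3$.} At time $T$ we have $Y^*=\bar Y+\Phi_x\xi+\Phi_{x'}\h\xi+\frac12\Phi_{xx}\xi^2$. Inequality \eqref{taylor} for $\Phi$, with $u=(\xi(T),0)$ and $w=(0,\h\xi(T))$, gives $|I_3|\le K\e(\rho+\sqrt\e)$. This is $o(\e)$ in $L^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $G=G_n\cap\{\cH(t,v(t))<0\}$ and define the integrable function
\[
m(t)=\E\big[\one_G(t)\Gamma(t)\cH(t,v(t))\big].
\]
Apply It\^o's formula to $\Gamma\tilde Y$. The local martingale that appears has an integrable supremum, by \eqref{auxest} and the moments of $\Gamma$. Using \eqref{swap} for $v^\e$ and the identity $\cH(t,v^\e(t))=\one_{S_\e}\cH(t,v(t))$, we get
\[
\E[\tilde Y(0)]=\E\int_0^T\Gamma\cD^{v^\e}dt=\int_\tau^{\tau+\e}m(t)dt.
\]
Since $Y^*(0)=\bar Y(0)+\tilde Y(0)$, optimality and Proposition \ref{backward} yield
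\[
0\le J(v^\e)-J(\bar v)=\int_\tau^{\tau+\e}m(t)dt+o(\e)\qquad\text{for every }\tau\in[0,T).
\]
So $m\ge0$ at each of its Lebesgue points. But $\Gamma(t)\cH(t,v(t))<0$ on $G$, so $G$ is a null set. Letting $n\to\infty$ proves \eqref{mp}. Then \eqref{mpav} follows from \eqref{swap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In the first case $\cH(t,\cdot)$ is continuous, and we apply \eqref{mp} to a countable dense subset of $V$.

In the second case we use the measurable projection and selection theorems \cite[Chapter III]{CV}. They state that a measurable subset of the product of a complete finite measure space with $\R$ has a measurable projection, and a measurable selector on that projection. Apply them to $\{(t,\omega,v):v\in V,\ |v|\le n,\ \cH(t,v)<0\}$ and the completed progressive $\sigma$-field. Extend the selector by $\bar v$. After a change on a null set this is an admissible control, so \eqref{mp} shows that the projection is null. Now let $n\to\infty$.
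\end{proof}

\section{Linear-quadratic case}\label{sec:lq}

We show that the conclusion of Theorem \ref{main} cannot be replaced by $\cD^v\ge0$. Let the chain have one state, so that every $N$ vanishes and $\h\varphi=\E\varphi$. Take $V=\R$, initial state $0$, and
\[
b=v,\qquad\sigma=1,\qquad f=\tfrac12v^2,\qquad\Phi(x,x')=\tfrac12x^2+x'-x.
\]
All the assumptions of \cite{HWX} hold. Put $\kappa(t)=(1+T-t)^{-1}$.

\begin{proposition}
For these data, $\bar v(t)=-\int_0^t\kappa\,dW$ is optimal, and for constant $v\in\R$,
\[
\cH(t,v)=\tfrac12(v-\bar v(t))^2,\qquad\cD^v(t)=\tfrac12(v-\bar v(t))^2+\bar v(t).
\]
In particular, $\PP(\cD^0(t)<0)>0$ for every $t\in(0,T]$.
\end{proposition}

\begin{proof}
Since $\kappa'=\kappa^2$ and $\kappa(T)=1$, It\^o's formula for $\kappa(X^v)^2$ gives
\[
J(v)=\frac12\E\Big[\int_0^Tv^2dt+X^v(T)^2\Big]=\frac12\E\int_0^T(v+\kappa X^v)^2dt+\frac12\int_0^T\kappa\,dt.
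\]
Under the feedback $\bar v=-\kappa\bar X$ we have $d(\kappa\bar X)=\kappa\,dW$. So this feedback is the stated Gaussian process, which is admissible and therefore optimal.

Here $\Gamma=1$, $\delta\sigma=0$, $\delta b=v-\bar v$, $\h{\delta b}=v$ and $\delta f=\frac12(v^2-\bar v^2)$. Equations \eqref{adj1} give
\[
p^0(t)=\E[\bar X(T)-1\,|\,\sF_t]=-\bar v(t)-1,\qquad p^1(t)=1.
\]
Substitution in \eqref{H} and \eqref{D} gives the two formulas. Finally, $\cD^0(t)<0$ on $\{-2<\bar v(t)<0\}$, and $\bar v(t)$ is a nondegenerate Gaussian variable for $t>0$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

i) The martingale $N$ is needed for the backward equations to be solvable in $\mathbb F$. For instance, let $\mathcal I\subset\R$, $f=0$ and $\Phi(x,x',i)=i$, with $\alpha(0)$ deterministic. If $\alpha(T)=Y(0)+\int_0^TZ\,dW$, conditioning on $\sF^\alpha_T$ shows that $\alpha(T)$ is constant. Whenever the equations of \cite{HWX} are solvable as written, uniqueness shows that their solutions are ours, with $N=0$.

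\medskip\noindent
ii) Assumption 3 was used only to obtain rows 2 and 4 of \eqref{lift}, together with the bound $|\h\xi|\le K\e$. Its role is to make the equations for the two conditional means close. We make no claim without it.

\section{Appendix}

The following facts are standard; see \cite{BDHPS,KP} for much more general results on BSDEs. We include the short argument for the form used above.

\begin{lemma}\label{basic}
Let $F,F_1,F_2$ be progressive random functions on $[0,T]\times\R^2$ that are $L$-Lipschitz in each of the last two variables. In each part below, assume that the right side of the estimate is finite. The constant $C$ depends only on $L,T,\beta$.

{\rm(a)} For $\beta\ge2$, the equation $dX=F_1(t,X,\h X)dt+F_2(t,X,\h X)dW$, $X(0)=x$, has a unique solution with $\|X\|_{\infty,\beta}<\infty$, and
\[
\|X\|_{\infty,\beta}\le C\big(|x|+\|F_1(\cdot,0,0)\|_{1,\beta}+\|F_2(\cdot,0,0)\|_{2,\beta}\big).
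\]

{\rm(b)} For $\beta>1$ and $\sF_T$-measurable $\chi$, the equation $-dY=F(t,Y,Z)dt-Z\,dW-dN$, $Y(T)=\chi$, has a unique solution with $\|Y\|_{\infty,\beta}+\|Z\|_{2,\beta}<\infty$, and
\[
\|Y\|_{\infty,\beta}+\|Z\|_{2,\beta}+\|N\|_{\infty,\beta}\le C\big(\|\chi\|_{L^\beta}+\|F(\cdot,0,0)\|_{1,\beta}\big).
\]
By uniqueness, the solutions obtained for different values of $\beta$ coincide.
\end{lemma}

\begin{proof}
Suppose first that the coefficients do not depend on the unknowns. Then (a) follows from the Burkholder--Davis--Gundy inequality. For (b), let $M(t)=\E[\chi+\int_0^TF\,ds\,|\,\sF_t]$ and $Y=M-\int_0^\cdot F\,ds$. By the Kunita--Watanabe inequality, $d[M,W]=Z\,dt$ for a process $Z$ with $\int_0^TZ^2dt\le[M](T)$. Then $N=M-M(0)-\int_0^\cdot Z\,dW$ satisfies $[N,W]=0$. These choices are forced, and the estimate follows from the inequalities of Doob and Burkholder--Davis--Gundy.

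In general, freeze the unknowns in the coefficients. On an interval of length $h$ we have
\[
\|\varphi\|_{1,\beta}\le\sqrt h\,\|\varphi\|_{2,\beta}\le h\|\varphi\|_{\infty,\beta}.
\]
By the first case, and by \eqref{F1} in (a), the resulting map has Lipschitz constant at most $C(h+\sqrt h)$ in the norm $\|X\|_{\infty,\beta}$ or $\|Y\|_{\infty,\beta}+\|Z\|_{2,\beta}$. Choose $h$ so that this is at most $\frac12$. There is then a unique fixed point, and its norm is at most twice that of the image of $0$. Repeat over finitely many intervals, forward in (a) and backward in (b). The bound on $N$ follows from the equation.
\end{proof}

\end{document}
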